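# Sample Splitting and Lag Tables of ARMA Residuals: A Threshold for the Half-Sample Device

Claude

*Autonomous unpublished manuscript*

## Abstract

When a time series model is estimated from the first half of the data and residuals are computed for all $n$ observations, several goodness-of-fit statistics have the limit they would have for iid noise. The residuals themselves are far from iid, so this device cannot work for every statistic. We ask how much of the residual sequence can be inspected before the difference shows. We consider ARMA models fitted by maximum likelihood, with a smooth positive noise density that has all moments and is known up to location and scale. The residuals are sorted into $k$ equiprobable bins, and all patterns of $h+1$ consecutive labels are counted. For fixed $k$, the total variation distance between this table and the table of iid noise tends to zero if $k^h/n^2\to0$, and stays away from zero if $k^h/n^2\to\infty$. For growing $k$ the same holds with the first condition replaced by $k^h\le n^2/(\log n)^6$, and at $h=1$ some logarithmic factor is necessary. Below the threshold, every test based on the table may therefore use its iid critical value. The proof also gives iid limits for the classical auto-distance covariance and for serial rank statistics with bounded scores. The process is started at rest, and the positive results extend to stationary data after a slowly growing number of initial residuals is discarded.

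## 1 Introduction

A fitted time series model is usually checked by asking whether its residuals look like iid noise. Estimation of the parameters disturbs this comparison. The residual autocorrelation function (ACF) has a different limit from that of the noise (Box and Pierce, 1970). So does the auto-distance correlation function (ADCF); see Davis et al. (2018) and Wan and Davis (2022).

Davis and Fernandes (2025) showed that the disturbance can be cancelled by sample splitting. One estimates the model from the first half of the series and then computes residuals for the whole series. For ARMA models the residual ACF recovers its iid limit. The ADCF does too, provided the noise is Gaussian and the weight function satisfies an integrability condition. This is a time series version of the half-sample device of Durbin (1973); see also Stephens (1978). It has since been extended to a generalized spectral statistic by Tao et al. (2026), and to multivariate autocovariances of transformed residuals by Jasiak and Manafi Neyazi (2026). Each of these results rests on a first-order expansion of a particular statistic or empirical process.

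It is natural to ask how far the device goes. Tests of serial independence typically examine which values occur close together in time, and ignore where in the record they occur. We therefore sort the residuals into $k$ bins and form the *lag table*, which counts every pattern of $h+1$ consecutive labels. For which $k$ and $h$ does sample splitting calibrate all functions of this table at once?

We answer this for ARMA models fitted by maximum likelihood, when the noise density is smooth, has all moments, and is known up to location and scale. The boundary is $k^h\approx n^2$. It is sharp for fixed $k$, and sharp up to a power of $\log n$ for growing $k$. Near the boundary almost all cells of the table are empty, so it cannot be located by a normal approximation to the cell counts. Our assumptions on the noise are stronger than those needed for the ACF, but we assume nothing about the function of the table that is used as a statistic.

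The same boundary governs the reconstruction of a random string from its substrings (Dyer et al., 1994; Arratia et al., 1996). Above it, the table reveals the order of the labels, and hence which of them were used for estimation. Below it, repeated words allow pieces of the sequence to be exchanged without altering the table, by the transpositions of Ukkonen (1992). Our main task is to show that these exchanges erase every trace of the estimation.

Other methods accommodate arbitrary statistics by introducing auxiliary randomness. They include random substitution (Durbin, 1961), pivots evaluated at a posterior draw (Johnson, 2007), and approximate co-sufficient sampling, which has total variation guarantees (Barber and Janson, 2022; Bhaduri et al., 2025). Here the split, the estimate and the table are deterministic functions of the data. Randomization appears only in the proof.

Section 2 explains the mechanism for an autoregression and then states the threshold theorem. Section 3 treats statistics of the unbinned residuals and the extension to stationary data. Proofs are collected in the Appendix.

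## 2 Asymptotics for the Lag Table of Residuals

### 2.1 Autoregressive model

We begin with an informal account for the Gaussian model $X_j=\mu+\phi X_{j-1}+\sigma Z_j$, fitted by least squares to the first $n/2$ observations. The residuals in the first half sum to zero exactly. The law of the residual vector is therefore singular with respect to that of the noise.

More generally, let $S_1$ and $S_2$ be the scores of the two halves at the true parameter. At the estimate they become $0$ and, approximately, $S_2-S_1$. The total $S_2-S_1$ has the same limit law as $S_1+S_2$, which is why the device works for the ACF. What remains wrong is the division of the total between the halves.

A lag table need not record this division. For example, the strings $a\,x\,b\,a\,y\,b$ and $a\,y\,b\,a\,x\,b$ contain the same adjacent pairs. In general, two pieces can be exchanged if they begin with the same word of length $h$ and are followed by the same word of length $h$. About $n^2/(4k^h)$ pairs of positions, one in each half, carry the same word. When this number is large, both halves can be cut into many pieces that match in this way. Exchanging each pair with probability $1/2$ keeps the table and essentially keeps the total score, but divides that score between the halves as iid noise would.

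### 2.2 General framework

Let $n=2m$, and let $X_1,\dots,X_n$ follow the ARMA$(p,q)$ model
$$
\phi(B)X_j=\theta(B)\varepsilon_j,\qquad \varepsilon_j=\mu+\sigma Z_j\qquad(j\ge1). \tag{2.1}
$$
Here $B$ is the backshift operator, $\phi(x)=1-\sum_{i=1}^p\phi_ix^i$, and $\theta(x)=1+\sum_{i=1}^q\theta_ix^i$. The $Z_j$ are iid with known density $f$ and distribution function $F$. Until Corollary 3 the process starts at rest, that is, $X_j=\varepsilon_j=0$ for $j\le0$. The parameter
$$
\beta=(\mu,\sigma,\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)
$$
has dimension $d=p+q+2$ and true value $\beta_0$.

Write $\phi(x)/\theta(x)=\sum_{i\ge0}\pi_i(\beta)x^i$. The standardized residuals and the log-likelihood of the first $N$ observations are
$$
Z_j(\beta)=\frac1\sigma\Big(\sum_{i=0}^{j-1}\pi_i(\beta)X_{j-i}-\mu\Big),\qquad
\mathcal L_N(\beta)=\sum_{j=1}^N\{\log f(Z_j(\beta))-\log\sigma\}.
$$

**Assumption 1.** At $\beta_0$ we have $\sigma>0$. The polynomials $\phi$ and $\theta$ have degrees $p$ and $q$, no common zeros, and no zeros in the closed unit disc.

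**Assumption 2.** The density $f$ is positive and has moments of all orders. The function $\psi=-f'/f$ is twice continuously differentiable, and $|\psi''|$ is bounded by a polynomial.

**Assumption 3.** The estimator $\hat\beta$ is computed from $X_1,\dots,X_m$. It satisfies $\hat\beta-\beta_0=O_P(n^{-1/2})$, and $\nabla\mathcal L_m(\hat\beta)=0$ with probability tending to one.

Assumption 2 covers Gaussian and logistic noise and finite Gaussian mixtures. For Gaussian noise, the likelihood equations are those of conditional least squares.

Put $\hat Z=(Z_1(\hat\beta),\dots,Z_n(\hat\beta))$ and $Z=(Z_1,\dots,Z_n)$. The *labels* of a vector $z\in\mathbb R^n$ are $y_j=\lceil kF(z_j)\rceil\in\{1,\dots,k\}$. Its lag table $N_{k,h}(z)$ is the multiset of the words
$$
(y_j,\dots,y_{j+h}),\qquad j=1,\dots,n-h.
$$
For integers $k=k_n\ge2$ and $1\le h=h_n<n$, let $\Delta_n$ be the total variation distance between the laws of $N_{k,h}(\hat Z)$ and $N_{k,h}(Z)$.

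**Theorem 1.** *Let $X_1,\dots,X_n$ follow (2.1), and suppose that Assumptions 1–3 hold.*

*(i) If $k^h\le n^2/(\log n)^6$, or if $k$ is fixed and $k^h/n^2\to0$, then $\Delta_n\to0$.*

*(ii) If $k^h/n^2\to\infty$, then $\liminf\Delta_n>0$. If in addition $k\to\infty$, then $\Delta_n\to1$.*

*(iii) If $h=1$ and $k\log n/n^2\to\infty$, then $\Delta_n\to1$.*

Part (iii) shows that the two conditions in part (i) cannot be merged into $k^h/n^2\to0$. We do not determine the exact power of the logarithm.

The labels of $Z$ are iid uniform, whatever $\beta_0$ and $f$ are. This gives the following consequence.

**Corollary 1.** *Assume the conditions of Theorem 1(i). Consider any sequence of tests based on the lag table that has asymptotic level $\alpha$ for $n$ iid uniform labels. It has asymptotic level $\alpha$ when applied to $\hat Z$.*

Critical values can thus be found by simulating uniform labels, without refitting the model. The statistic need not have a limit distribution.

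*Example 1 (Signs).* For $k=2$, a label records whether a residual exceeds the median of $f$. All tests based on the table are calibrated if $2\log_2n-h\to\infty$. This includes the serial test of Good (1953), plug-in entropy statistics and the number of distinct words. If $2\log_2n-h\to-\infty$, some test based on the table is not calibrated.

*Example 2 (Lag plot).* For $h=1$, the table is the scatter plot of the points $(F(\hat Z_j),F(\hat Z_{j+1}))$ on a $k\times k$ grid. It is asymptotically indistinguishable from the plot of iid noise for $k\le n^2/(\log n)^6$. The two plots can be told apart with vanishing error once $k$ is of larger order than $n^2/\log n$.

## 3 Asymptotics for Unbinned Residuals

If the pieces are not required to match, the argument applies to the residuals themselves. A *rearrangement* will mean a permutation of coordinates that cuts a vector in $\mathbb R^n$ into at most $(\log n)^2$ intervals and reorders them.

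**Theorem 2.** *Let $X_1,\dots,X_n$ follow (2.1), suppose that Assumptions 1–3 hold, and fix $\nu>0$. On an enlarged probability space there are a random rearrangement $T$, independent of the data, and a vector $Z^*$ with the law of $Z$, such that*
$$
\mathbb P\Big(\max_{j\le n}|(T\hat Z)_j-Z_j^*|\le n^{-\nu}\Big)\to1 .
$$

The inverse of a rearrangement is a rearrangement. We immediately obtain a criterion that involves only iid noise.

**Corollary 2.** *Assume the conditions of Theorem 2. Let $W_n$ be statistics such that $\sup_z|W_n(z)-W_n(Z)|\to0$ in probability, where $z$ ranges over the vectors within $n^{-\nu}$, in maximum norm, of a rearrangement of $Z$. Then $W_n(\hat Z)-W_n(Z^*)\to0$ in probability. In particular, any limit law of $W_n(Z)$ is also that of $W_n(\hat Z)$.*

*Example 3 (Classical distance covariance).* The weight $|st|^{-1-\alpha}\,ds\,dt$, $0<\alpha<2$, of Székely et al. (2007) is excluded by the integrability condition of Davis and Fernandes (2025). Let $\Phi(x)$ be the function $s\mapsto e^{\mathrm isx}-1$ in $L^2(|s|^{-1-\alpha}ds)$, so that $\|\Phi(x)-\Phi(x')\|=c|x-x'|^{\alpha/2}$. The auto-distance covariance $\hat T(h)$ at a fixed lag $h$ is the squared norm of the sample cross-covariance of $\Phi(z_j)$ and $\Phi(z_{j+h})$. A rearrangement changes at most $h(\log n)^2$ of the pairs $(z_j,z_{j+h})$, and $\max_j|Z_j|=O_P(n^\epsilon)$ for every $\epsilon>0$. Hence $\{n\hat T(h)\}^{1/2}$ satisfies the condition of Corollary 2 with $\nu=2/\alpha$. The noise need not be Gaussian.

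*Example 4 (Ranks).* Consider $n^{-1/2}\sum_jb_n(R_j,\dots,R_{j+h})$, where the $R_j$ are ranks, $h$ is fixed and the functions $b_n$ are uniformly bounded. With probability tending to one, all spacings of $Z$ exceed $2n^{-3}$. Corollary 2 therefore applies with $\nu=3$, and no smoothness of $b_n$ is needed.

For stationary data the first few residuals are distorted by the unobserved past. It is enough to discard them.

**Corollary 3.** *Let $\{X_j\}$ be the stationary solution of (2.1) on $\mathbb Z$, and suppose that Assumptions 1–3 hold. Let $j_n\to\infty$ with $j_n\le\sqrt n$. Then Theorem 1(i) and Theorem 2 remain true when the first $j_n$ coordinates of $\hat Z$ and $Z$ are deleted.*

## A Proofs

The constants $c,C>0$ may differ between occurrences. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event is *overwhelming* if its complement has negligible probability. Functions of $z\in\mathbb R^n$ are regarded as random variables under the law $P$ of $Z$, unless another law is indicated. Under Assumption 2, $f'$ and $f''$ are integrable, so $f$ and $f'$ are bounded. Also $E\psi(Z_1)=0$ and $E[Z_1\psi(Z_1)]=1$.

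Sections A.1–A.4 contain the argument common to both theorems. We bound the law of the residuals from below by a measure with a sharply peaked density. We then show that this density becomes nearly constant when it is averaged over exchanges of pieces.

### A.1 A lower bound for the law of the residuals

Let $x(z,b)$ be the series generated by (2.1) from noise $z$ and parameter $b$. At this series, the $j$th summand of $\nabla\mathcal L_n(b)$ is
$$
\psi(z_j)\xi_j+\{z_j\psi(z_j)-1\}\gamma_*,\qquad
\xi_j=\gamma_0+\sum_{i=1}^{j-1}\gamma_i\,(z_{j-i}+\mu/\sigma). \tag{A.1}
$$
Here $\gamma_0=(1/\sigma,0,\dots,0)$ and $\gamma_*=(0,1/\sigma,0,\dots,0)$, while $\gamma_i$ is the coefficient of $B^i$ in
$$
\big(0,\ 0,\ B/\phi(B),\dots,B^p/\phi(B),\ B/\theta(B),\dots,B^q/\theta(B)\big).
$$
The $\gamma_i$, the $\pi_i$ and their derivatives decay geometrically, uniformly near $\beta_0$.

The limiting covariance matrix of (A.1) at $\beta_0$ is nonsingular. Indeed, $\psi(z)$ and $z\psi(z)-1$ are linearly independent, so a null vector is orthogonal to $\gamma_*$, to every $\gamma_i$ with $i\ge1$, and then to $\gamma_0$. Assumption 1 forces it to vanish. We make a linear change of parameter so that this covariance matrix is the identity $I$. The form of (A.1) is preserved.

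Fix $K\ge1$, and consider $b=\beta_0+u/\sqrt n$ with $|u|\le K$. All estimates are uniform in $u$. Put $L=\lceil(\log n)^2\rceil$, and let $a_j$ be (A.1) with the terms $i>L$ omitted from $\xi_j$. The error from this omission is negligible in every moment. The $a_j$ are martingale differences with bounded moments of every order. Each depends only on $z_{j-L},\dots,z_j$, and $\operatorname{var}(a_j)=I+O(n^{-1/2})$ for $j>L$. Define
$$
A=n^{-1/2}\sum_{j\le m}a_j,\qquad D=n^{-1/2}\sum_{j\le n}a_j .
$$
Both depend on $u$. If $D_0$ denotes $D$ at $u=0$, then $E|D-D_0|^2=O(1/n)$.

For the series $x(z,b)$, the following event is overwhelming:
$$
\sup_{|\beta-\beta_0|\le n^{-1/3}}\big\|n^{-1}\nabla^2\mathcal L_N(\beta)+(N/n)I\big\|\le n^{-1/4},\qquad N=m,n. \tag{A.2}
$$
To see this, note that $Z_j(\beta)$ and its first three derivatives are bounded near $\beta_0$ by $C(1+\sum_{i<j}e^{-ci}|z_{j-i}|)$. So $n^{-1}\sup_\beta\|\nabla^3\mathcal L_N\|$ has bounded moments of every order. At $\beta=b$, the information identity gives $n^{-1}E\nabla^2\mathcal L_N=-(N/n)I+O(n^{-1/2})$. After truncation at lag $L$, the centred Hessian splits into $L+1$ sums of independent variables. By Rosenthal's inequality each of its moment norms is $O(\sqrt{nL})$. Markov's inequality now gives (A.2).

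On (A.2), $\mathcal L_m$ is strictly concave in the ball $|\beta-\beta_0|\le n^{-1/3}$. We may therefore redefine $\hat\beta$ as the root of $\nabla\mathcal L_m$ in this ball if there is exactly one, and as $\beta_0$ otherwise. By Assumption 3, this changes $\hat\beta$ with probability tending to zero.

We use Le Cam's device of discretizing an estimator, with a very fine grid. Let $\eta=n^{-\nu}$, and let $\bar u$ be the point of $\eta\mathbb Z^d$ nearest to $\sqrt n(\hat\beta-\beta_0)$. Put $\bar Z_j=Z_j(\beta_0+\bar u/\sqrt n)$. The bound on the derivatives of $Z_j(\beta)$ gives
$$
\mathbb P\Big(\max_j|\hat Z_j-\bar Z_j|\le\eta\Big)\to1. \tag{A.3}
$$

Fix a smooth function $g:\mathbb R^d\to[0,1]$ with compact support in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Set
$$
J_u=\eta^{-d}g(2A/\eta),\qquad e_u(x)=g(x/K)\,e^{-u\cdot x-|u|^2/2},\qquad G=\eta^d\sum_uJ_u\,e_u(D).
$$
Here and below, $u$ ranges over the points of $\eta\mathbb Z^d$ with $|u|\le K$.

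**Lemma 1.** *Uniformly over measurable $H:\mathbb R^n\to[0,1]$,*
$$
EH(\bar Z)\ge E[HG]-o(1).
$$

*Proof.* Under $P$, the series $x(z,b)$ follows the model with parameter $b$, and its residual vector at $b$ is $z$. Changing measure for each value of $\bar u$ gives
$$
EH(\bar Z)\ge\sum_uE\big[H(z)\,\mathbb I\{\bar u=u\}\exp\{\mathcal L_n(\beta_0)-\mathcal L_n(b)\}\big],
$$
where $\bar u$ and $\mathcal L_n$ on the right are computed from $x(z,b)$.

Work on the overwhelming event on which (A.2) holds and the truncation errors in the normalized scores are at most $\eta/n$. Taylor's theorem gives
$$
\mathcal L_n(\beta_0)-\mathcal L_n(b)=-u\cdot D-|u|^2/2+o(1).
$$
The map $v\mapsto v+2n^{-1/2}\nabla\mathcal L_m(b+v/\sqrt n)$ has Lipschitz constant at most $2n^{-1/4}$ on the unit ball, and it sends $0$ to $2A+o(\eta)$. If $g(2A/\eta)>0$, it therefore has a fixed point $v=2A+o(\eta)$, which lies in $(-\eta/2,\eta/2)^d$. Then $\sqrt n(\hat\beta-\beta_0)=u+v$, and so $\bar u=u$.

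On this event the integrand is thus at least $(1-o(1))H\,g(2A/\eta)e_u(D)$. This expression is bounded and there are $O(\eta^{-d})$ values of $u$, so the exceptional events make a negligible contribution. ∎

### A.2 Exchanging pieces

We treat two cases together.

* **Case A:** $k^h\le n^2/(\log n)^6$. We also allow $k=h=1$. Take $M=\lceil(\log n)^{1.1}\rceil$ and $w=\lfloor n/(\log n)^{2.3}\rfloor$.
* **Case B:** $k$ is fixed and $k^h/n^2\to0$. Take $M\to\infty$ so slowly that $M\le\log n$ and $M^7k^h/n^2\to0$. Take $w=\lfloor n/M^3\rfloor$.

In both cases $h=O(\log n)$ and
$$
M^2w/n\to0,\qquad Mk^h/w^2\to0. \tag{A.4}
$$

Let $\lambda=\lfloor m/(M+1)\rfloor$. A random *pattern* $\omega$ consists of cut points $l_1<\dots<l_M<r_1<\dots<r_M$ and fair coins $\tau_1,\dots,\tau_{M-1}\in\{0,1\}$. The $2M$ lengths
$$
l_1,\ l_2-l_1,\ \dots,\ l_M-l_{M-1},\qquad r_2-r_1,\ \dots,\ r_M-r_{M-1},\ n-r_M
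$$
are uniform on $\{\lambda+1,\dots,\lambda+w\}$, and all lengths and coins are independent. Thus
$$
l_i=i\lambda+O(Mw),\qquad r_i=m+i\lambda+O(Mw),\qquad Mw=o(\lambda). \tag{A.5}
$$
We write $\operatorname{av}$ for the average over $\omega$, or over two independent patterns $\omega,\omega'$.

Let $T_\omega$ exchange the pieces $(l_i,l_{i+1}]$ and $(r_i,r_{i+1}]$ for every $i$ with $\tau_i=1$. This is a rearrangement, and it fixes the first $\lambda$ coordinates. Define
$$
\mathcal E_\omega=\{y_{l_i+j}=y_{r_i+j}\ \text{ for }1\le i\le M,\ 1\le j\le h\},\qquad V_\omega=k^{hM}\,\mathbb I(\mathcal E_\omega),
$$
so that $EV_\omega=1$. On $\mathcal E_\omega$, every piece is followed by the same $h$ labels before and after the exchange. Assigning each word to the piece that contains its first letter shows that
$$
N_{k,h}(T_\omega z)=N_{k,h}(z)\qquad\text{for }z\in\mathcal E_\omega. \tag{A.6}
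$$

Let $\omega^*$ be the pattern obtained by exchanging the lengths of the exchanged pieces. The map $\omega\mapsto\omega^*$ preserves the law of $\omega$. Moreover $T_{\omega^*}=T_\omega^{-1}$ and $V_{\omega^*}\circ T_\omega=V_\omega$. Since $P$ is invariant under permutations, all bounded $H_1,H_2$ satisfy
$$
\operatorname{av}E[(H_1\circ T_\omega)V_\omega H_2]=\operatorname{av}E[H_1V_\omega(H_2\circ T_\omega)]. \tag{A.7}
$$

**Lemma 2.** *The quantity $\Gamma(\omega,\omega')=E[V_\omega V_{\omega'}]$ does not depend on the coins, and $\operatorname{av}\Gamma\to1$.*

*Proof.* The first claim is clear, as is the case $k=1$. Let $k\ge2$. By (A.5), constraints with different indices $i$ involve disjoint sets of labels. For a given $i$, regard the $2h$ constraints from $\omega$ and $\omega'$ as edges of a bipartite graph.

If $r_i-l_i\ne r_i'-l_i'$, this graph has no cycle. Indeed, a cycle would alternate between the two kinds of edge and would move by the same nonzero amount every two steps. The constraints then have probability $k^{-2h}$. Otherwise $l_i-l_i'=r_i-r_i'=j$ for some $j$, and there are $2h-(h-|j|)_+$ distinct edges, which are disjoint. Hence
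$$
1\le\Gamma\le\prod_{i=1}^M\Big(1+\sum_{|j|<h}k^{h-|j|}\,\mathbb I\{l_i-l_i'=r_i-r_i'=j\}\Big).
$$
Prescribed values of $(l_i,r_i)$ at $N$ indices have probability at most $w^{-2N}$. Expanding the product gives $\operatorname{av}\Gamma\le(1+3k^h/w^2)^M$, which tends to one by (A.4). ∎

Call a law on $\mathbb R^n$ *admissible* if every coordinate has density $f$ and, apart from at most $(\log n)^3$ exceptional coordinates, the coordinates are iid and independent of the exceptional ones. Permuting coordinates preserves admissibility. The conditional law $P(\cdot\mid\mathcal E_\omega\cap\mathcal E_{\omega'})$ is admissible, because the conditioning involves at most $4Mh$ labels and is symmetric in the label values. We denote its expectation by $E_{\omega\omega'}$.

Let $S_\omega$ be the set of coordinates that $T_\omega$ moves to the first $m$ places. Only $O(ML)$ of the terms $a_j$ are affected by the cuts. Under any admissible law, it follows that
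$$
A\circ T_\omega=n^{-1/2}\sum_{j\in S_\omega}a_j+O(L^2n^{-1/2}),\qquad D\circ T_\omega=D+O(L^2n^{-1/2}), \tag{A.8}
$$
with errors measured in any fixed moment norm.

Call $(\omega,\omega')$ *typical* if the number of coins on which they disagree is within $M^{0.98}$ of $(M-1)/2$. By (A.4) and (A.5), typical pairs satisfy
$$
|S_\omega\setminus S_{\omega'}|=|S_{\omega'}\setminus S_\omega|=n/4+o(n). \tag{A.9}
$$
Lemma 2 and Hoeffding's inequality give
$$
\operatorname{av}\big[\Gamma\,\mathbb I\{\text{not typical}\}\big]\le C\exp(-2M^{0.96}). \tag{A.10}
$$
This tends to zero in both cases and is negligible in Case A.

### A.3 Bounds for characteristic functions

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_n$ be real variables with $\|\zeta_j\|_4\le L^2$. Suppose that, after at most $L^3$ of them are removed, they are centred, uncorrelated and $L$-dependent. Then*
$$
E\exp\Big(\mathrm i\,n^{-1/2}\sum_j\zeta_j\Big)=\exp\Big(-\frac1{2n}\sum_jE\zeta_j^2\Big)+O(n^{-1/5}).
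$$

*Proof.* Replacing the removed variables by zero changes both sides by $O(L^Cn^{-1/2})$. Split the indices into blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $L$. The gaps contribute variance $O(L^Cn^{-1/2})$ to the normalized sum. The normalized block sums are independent. Each splits into $L+1$ sums of independent variables, and so has fourth-moment norm $O(L^Cn^{-1/4})$. Their third absolute moments therefore add up to $O(L^Cn^{-1/4})$. Replacing them one at a time by Gaussian variables with the same variances proves the claim. ∎

The next lemma uses conditioning on all but a sparse set of coordinates, in the manner of Götze and Hipp (1983).

**Lemma 4.** *Fix $k_0\ge1$, and let $E'$ refer to an admissible law. Let $S\subset\{1,\dots,m\}$ be a union of at most $(\log n)^3$ intervals, with $|S|\ge n/5$. Let $\mathcal G$ be generated by the coordinates outside $S$ and by the labels, for $k_0$ bins, of those in $S$. Then, for all $t\in\mathbb R^d$,*
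$$
E'\big|E'[e^{\mathrm it\cdot A}\mid\mathcal G]\big|\le\Theta(t):=e^{-c|t|^2}+Cn^{-1/10}\,\mathbb I\{|t|\le L\}+e^{-cL}.
$$

*Proof.* In this proof $y_j$ is the label for $k_0$ bins. Enlarging $\mathcal G$ can only increase the left side, so we remove the exceptional coordinates from $S$.

A continuous function that is constant on each bin is constant. Hence the quadratic form $\zeta\mapsto E\operatorname{var}\{\zeta(z_1)\mid y_1\}$ is positive definite on the span of $\psi(z)$ and $z\psi(z)-1$. By (A.1), under $P$,
$$
E\operatorname{var}(t\cdot a_j\mid y_j,z_1,\dots,z_{j-1})\ge c\,E(t\cdot a_j)^2\ge c|t|^2\qquad(j>L). \tag{A.11}
$$

Suppose first that $|t|\le L$. Let $z^\circ$ be a conditionally independent copy of $z$ given $\mathcal G$. Then
$$
E'\big|E'[e^{\mathrm it\cdot A}\mid\mathcal G]\big|^2=E'e^{\mathrm it\cdot\{A(z)-A(z^\circ)\}} .
$$
Lemma 3 applies to $\zeta_j=t\cdot\{a_j(z)-a_j(z^\circ)\}\mathbb I\{j\le m\}$, since the terms free of exceptional coordinates are $L$-dependent martingale differences. For those among them with $j\in S$ and $j>L$, (A.11) gives
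$$
E'\zeta_j^2=2E'\operatorname{var}(t\cdot a_j\mid\mathcal G)\ge c|t|^2 .
$$
Taking square roots proves the bound for $|t|\le L$.

For $|t|>L$ we need a one-dimensional estimate. Let $U$ have density $f$ conditioned on one of the $k_0$ bins. Every $\zeta$ in the span of $1$, $z$, $\psi(z)$ and $z\psi(z)$ satisfies
$$
|Ee^{\mathrm i\zeta(U)}|\le1-c\min\{1,\operatorname{var}\zeta(U)\}. \tag{A.12}
$$
Indeed, modulo functions constant on the bin, the elements with variance one form a compact set. Each has a nonzero derivative somewhere inside the bin. By compactness there is $c_1>0$ such that the law of each such $\zeta(U)$ dominates $c_1$ times the uniform law on some interval of length $c_1$. Thus $|Ee^{\mathrm is\zeta(U)}|\le1-c\min(1,s^2)$ for all real $s$, which is (A.12).

Choose at least $cn/L$ disjoint windows $[j-L,j+L]\subset S$, and add to $\mathcal G$ all coordinates other than their centres. A centre $z_j$ enters $A$ only through $B_j=a_j+\dots+a_{j+L}$, which is a function of its own window. The modulus of the conditional characteristic function is therefore a product of independent factors, one for each window.

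As a function of $z_j$, the variable $t\cdot B_j$ lies in the span used in (A.12). Let $v_j$ be its conditional variance. Since $E[B_j\mid z_1,\dots,z_j]=a_j$, Jensen's inequality and (A.11) give $Ev_j\ge c|t|^2$. The coefficients of $z_j$, $\psi(z_j)$ and $z_j\psi(z_j)$ in $B_j$ have bounded moments, so $Ev_j^2\le C|t|^4$. By the Paley–Zygmund inequality, $v_j\ge c|t|^2$ with probability at least $c$.

By (A.12), each factor thus has mean at most $1-c\min(1,|t|^2/n)$. The product has mean at most $\exp\{-c\min(n,|t|^2)/L\}\le e^{-cL}$. ∎

### A.4 The main estimate

Write $\tilde g(t)=(2\pi)^{-d}\int g(x)e^{-\mathrm it\cdot x}dx$, so that
$$
J_u=\int\tilde g(\eta t)\,e^{2\mathrm it\cdot A}\,dt .
$$
The function $\tilde g$ is bounded, and $\int|\tilde g(\eta t)|\,dt=O(n^{\nu d})$. Hence, uniformly in $s\in\mathbb R^d$ and $R>0$,
$$
\int_{|t|>R}|\tilde g(\eta t)|\,\Theta(2t+s)^{1/2}\,dt\le C\int_{|t|>R}e^{-c|2t+s|^2}dt+o(1). \tag{A.13}
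$$
The same bound holds without the square root. Using Lemma 3 for $|t|\le R$, and Lemma 4 with $k_0=1$ for $|t|>R$, we obtain
$$
E'J_u\to\tilde g(0)\int e^{-|t|^2}dt\qquad\text{uniformly over admissible laws.} \tag{A.14}
$$

Let $\mathcal H$ be the class of all measurable $H:\mathbb R^n\to[0,1]$ in Case A. In Case B, let it consist of those that depend only on $z_1,\dots,z_L$ and the labels $y_1,\dots,y_n$.

**Lemma 5.** *For every $\epsilon>0$, one can choose $K$ and $g$ so that, uniformly in $H\in\mathcal H$,*
$$
\operatorname{av}E[(H\circ T_\omega)V_\omega G]\ge EH-\epsilon-o(1).
$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We shall show that, uniformly in $H$ and $u$,
$$
\operatorname{av}E[(H\circ T_\omega)V_\omega J_ue_u(D)]=\Big(\int g\Big)E[He_u(D)\varphi(D)]+o(1). \tag{A.15}
$$
This suffices. Indeed, $e_u(x)\varphi(x)=g(x/K)\varphi(x+u)$. Multiply (A.15) by $\eta^d$, replace $D$ by $D_0$ on the right, and sum over $u$. The right side becomes
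$$
\Big(\int g\Big)E\Big[H\,g(D_0/K)\int_{|u|\le K}\varphi(D_0+u)\,du\Big]+o(1).
$$
Since $D_0$ is tight, this is at least $EH-\epsilon-o(1)$ when $K$ is large and $\int g$ is close to one.

The left side of (A.15) equals $\int\tilde g(\eta t)\Xi(t)\,dt$, where
$$
\Xi(t)=\operatorname{av}E\big[(H\circ T_\omega)V_\omega e_u(D)e^{2\mathrm it\cdot A}\big].
$$

*Bounded frequencies.* Define
$$
\chi(t)=\operatorname{av}\big[V_\omega e^{2\mathrm it\cdot(A\circ T_\omega)}\big],\qquad\chi_0(t)=e^{\mathrm it\cdot D-|t|^2/2}.
$$
We have
$$
E|\chi(t)|^2=\operatorname{av}\Big[\Gamma\,E_{\omega\omega'}e^{2\mathrm it\cdot(A\circ T_\omega-A\circ T_{\omega'})}\Big]. \tag{A.16}
$$
Let $|t|\le R$ with $R$ fixed. For typical pairs, (A.8), (A.9) and Lemma 3 show that the inner expectation is $e^{-|t|^2}+o(1)$. Lemma 2 and (A.10) then give $E|\chi(t)|^2\to e^{-|t|^2}$.

By (A.8), $2A\circ T_\omega-D$ is, up to a vanishing error, a normalized sum of the $a_j$ with coefficients $\pm1$. Lemma 3, applied under $E_{\omega\omega}$, gives $E[\chi(t)\overline{\chi_0(t)}]\to e^{-|t|^2}$. Also $|\chi_0(t)|^2=e^{-|t|^2}$. Hence $E|\chi(t)-\chi_0(t)|^2\to0$. By (A.7) and (A.8), uniformly in $|t|\le R$,
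$$
\Xi(t)=E[He_u(D)\chi(t)]+o(1)=E[He_u(D)\chi_0(t)]+o(1).
$$
Since $\tilde g(0)\int\chi_0(t)\,dt=(\int g)\varphi(D)$, it remains to control the frequencies $|t|>R$ as $n\to\infty$ and then $R\to\infty$.

*Large frequencies in Case A.* Apply (A.7) to the left side of (A.15), and replace $e_u(D\circ T_\omega)$ by $e_u(D)$. By (A.8), the event $|D\circ T_\omega-D|\le n^{-1/3}$ is overwhelming under $P(\cdot\mid\mathcal E_\omega)$. As $J_u\le\eta^{-d}$, the cost of the replacement is at most a negligible term plus $Cn^{-1/3}\operatorname{av}E_{\omega\omega}[J_u\circ T_\omega]$. This tends to zero by (A.14). So the left side of (A.15) equals
$$
\int\tilde g(\eta t)\,E[He_u(D)\chi(t)]\,dt+o(1).
$$

For a typical pair, apply Lemma 4 with $k_0=1$ to the vector $T_\omega z$. Take for $S$ the places occupied by the coordinates in $S_\omega\setminus S_{\omega'}$. This is a union of $O(M)$ intervals, and $|S|\ge n/5$ by (A.9). The variable $A\circ T_{\omega'}$ is $\mathcal G$-measurable, because it depends only on coordinates in $S_{\omega'}$. The inner expectation in (A.16) is therefore at most $\Theta(2t)$ in modulus.

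By (A.10), the remaining pairs make a negligible contribution. Thus $E|\chi(t)|$ is at most $C\Theta(2t)^{1/2}$ plus a negligible term, and (A.13) gives the required control.

*Large frequencies in Case B.* Write
$$
e_u(D)e^{2\mathrm it\cdot A}=\int\tilde e_u(s)\,e^{\mathrm is\cdot(D-A)}e^{\mathrm i(2t+s)\cdot A}\,ds,
$$
where $|\tilde e_u(s)|\le C(1+|s|)^{-d-1}$. Apply Lemma 4 under $E_{\omega\omega}$, with $k_0=k$ and $S=\{L+1,\dots,m-L\}$. Both $H\circ T_\omega$ and $D-A$ are $\mathcal G$-measurable. Hence
$$
|\Xi(t)|\le C\int(1+|s|)^{-d-1}\,\Theta(2t+s)\,ds .
$$
Now (A.13) and dominated convergence in $s$ give the required control. ∎

### A.5 Proof of Theorem 2

Use Case A with $k=h=1$, so that $V_\omega=1$. Take $\omega$ independent of the data. Lemma 1, applied to $H\circ T_\omega$, and Lemma 5 give
$$
EH(T_\omega\bar Z)\ge EH(Z)-\epsilon-o(1)
$$
uniformly over measurable $0\le H\le1$. Since $\epsilon$ is arbitrary and $H$ may be replaced by $1-H$,
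$$
\sup_{0\le H\le1}|EH(T_\omega\bar Z)-EH(Z)|\to0. \tag{A.17}
$$
A maximal coupling provides $Z^*$ with the law of $Z$ such that $\mathbb P(T_\omega\bar Z=Z^*)\to1$. The theorem follows from (A.3). ∎

### A.6 Proof of Theorem 1(i)

Take $\nu=4$. Call $H\in\mathcal H$ *invariant* if $H\circ T_\omega=H$ on $\mathcal E_\omega$ for every $\omega$. Put $\bar V=\operatorname{av}V_\omega$. For invariant $H$, Lemma 5 reads
$$
E[H\bar VG]\ge EH-\epsilon-o(1).
$$
By Lemma 2 and (A.14),
$$
E[J_u(\bar V-1)^2]=\operatorname{av}[\Gamma\,E_{\omega\omega'}J_u]-2\operatorname{av}E_{\omega\omega}J_u+EJ_u\to0 .
$$
The Cauchy–Schwarz inequality then gives $E[G|\bar V-1|]\to0$. So the factor $\bar V$ can be dropped, and Lemma 1 yields $EH(\bar Z)\ge EH-\epsilon-o(1)$. The function $1-H$ is also invariant. Therefore
$$
\sup_{H\text{ invariant}}|EH(\bar Z)-EH(Z)|\to0. \tag{A.18}
$$
By (A.6), this includes every $[0,1]$-valued function of the lag table.

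It remains to compare the labels of $\bar Z$ and $\hat Z$. The event that some coordinate lies within $\eta$ of a bin boundary is unchanged by permutations. By (A.17), its probability for $\bar Z$ is at most $2nk\eta\sup f+o(1)$. This tends to zero because $k\le n^2$. By (A.3), the two vectors have the same labels with probability tending to one. ∎

### A.7 Proof of Theorem 1(ii)

Let $Y$ and $\hat Y$ be the label sequences of $Z$ and $\hat Z$. The words of length $h$ at two distinct positions of $Y$ agree with probability $k^{-h}$, even if they overlap. So all these words are distinct with probability at least $1-n^2k^{-h}\to1$.

View the table as a directed graph whose vertices are words of length $h$ and whose edges are words of length $h+1$. If the words of length $h$ in $Y$ are distinct, this graph is a simple path, and no other sequence has the same table. For any set $\mathcal B$ of sequences, the table of $Y$ therefore belongs to the image of $\mathcal B$ with probability at most $\mathbb P(Y\in\mathcal B)+o(1)$. It follows that
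$$
\Delta_n\ge d_{\mathrm{TV}}(\hat Y,Y)-o(1). \tag{A.19}
$$

To bound the right side, we use the standard expansion of the residual empirical process (Boldin, 1982; Bai, 1994), and include the argument. Let $x_n\to x$. The event $Z_j(\beta_0+u/\sqrt n)\le x_n$ can be written as $Z_j\le x_n+\delta_j(u)$, where $\delta_j(u)$ depends only on $Z_1,\dots,Z_{j-1}$ and
$$
\delta_j(u)=n^{-1/2}u\cdot(\xi_j+x_n\gamma_*)+O(n^{-1}).
$$
Here $\xi_j$ and $\gamma_*$ are taken at $\beta_0$, and the supremum of the remainder over $|u|\le K$ is $O(n^{-1})$ in every moment norm. For any predictable $\delta_j$ with $E|\delta_j|=O(n^{-1/2})$, the martingale
$$
m^{-1/2}\sum_{j\le m}\big[\mathbb I\{Z_j\le x_n+\delta_j\}-F(x_n+\delta_j)-\mathbb I\{Z_j\le x\}+F(x)\big]
$$
has variance tending to zero. Apply this to the supremum and infimum of $\delta_j(u)$ over each of finitely many balls of radius $\epsilon$ covering $|u|\le K$. These bounds differ by $O(\epsilon n^{-1/2})$ in mean. By monotonicity, the martingale with $\delta_j=\delta_j(u)$ is $o_P(1)$ uniformly in $|u|\le K$.

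Now expand $F$ and substitute $\sqrt n(\hat\beta-\beta_0)=2A+o_P(1)$, which follows from (A.2) at $b=\beta_0$. We get
$$
m^{-1/2}\sum_{j\le m}\big[\mathbb I\{\hat Z_j\le x_n\}-F(x_n)\big]
=m^{-1/2}\sum_{j\le m}\big[\mathbb I\{Z_j\le x\}-F(x)-\rho_x\cdot a_j\big]+o_P(1), \tag{A.20}
$$
where $\rho_x=-f(x)(\lim_jE\xi_j+x\gamma_*)$. By (A.1), $\rho_x$ is the limiting covariance of $\mathbb I\{Z_j\le x\}$ and $a_j$.

By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. Let $\zeta$ be a finite linear combination of functions $\mathbb I\{\cdot\le x\}-F(x)$, with $\operatorname{var}\zeta(Z_1)=1$. For constant $k$, require its jumps to be at bin boundaries. Let $\zeta_n$ be obtained by moving each $x$ to a nearest bin boundary. Then $m^{-1/2}\sum_{j\le m}\zeta_n(z_j)$ is a function of the labels.

At $Z$ this statistic converges to $N(0,1)$. At $\hat Z$, by (A.20) and Lemma 3, it converges to $N(0,1-|\rho|^2)$, where $\rho$ is the limiting covariance of $\zeta(Z_j)$ and $a_j$. Since $\mu$ is estimated, $\psi(Z_j)$ is a linear function of $a_j$. Hence
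$$
|\rho|\ge|\operatorname{corr}\{\zeta(Z_1),\psi(Z_1)\}| .
$$

For constant $k$, take $\zeta$ with a single jump $x$. The correlation is nonzero because $\int_{-\infty}^x\psi f=-f(x)$. For $k\to\infty$, it can be made arbitrarily close to one. Total variation distance is lower semicontinuous under weak convergence, so both assertions follow from (A.19). ∎

### A.8 Proof of Theorem 1(iii)

Call a label sequence $y$ *good* if it has the following four properties.

1. $y_1\ne y_n$.
2. No label equals $1$ or $k$.
3. The oscillations of $\psi$ over the bins $y_1,\dots,y_n$ add up to at most one.
4. The number $R$ of pairs $i<j$ with $y_i=y_j$ is at most $\frac14\log_2n$.

By Assumption 2, the integral of $|\psi'|$ from $F^{-1}(1/k)$ to $F^{-1}(1-1/k)$ is $O(k^{1/4})$. So the part of the sum in property 3 that comes from interior bins has mean $O(nk^{-3/4})\to0$. Also $n/k\to0$ and $ER\le n^2/k=o(\log n)$. Thus $Y$ is good with probability tending to one.

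If $y$ is good, every sequence with the same table has the same first label, last label and label counts $n_1,\dots,n_k$, and so is good. Such a sequence is determined by the order in which the edges leaving each label are used. There are therefore at most $\prod_in_i!\le2^R\le n^{1/4}$ of them.

Let $\mathcal B$ consist of the label sequences of vectors $z$ with $\sum_{j\le m}\psi(z_j)=0$. The likelihood equation for $\mu$ gives $\mathbb P(\hat Y\in\mathcal B)\to1$. If $Y$ is good and lies in $\mathcal B$, then $|\sum_{j\le m}\psi(Z_j)|\le1$. By the Berry–Esseen theorem this has probability $O(n^{-1/2})$. Since $Y$ is uniformly distributed, its table lies in the image of $\mathcal B$ with probability at most $n^{1/4}O(n^{-1/2})+o(1)\to0$. Hence $\Delta_n\to1$. ∎

### A.9 Proof of Corollary 3

For stationary data, $Z_j(\beta_0)=Z_j+\delta_j$, where $\delta_j=-\sigma^{-1}\sum_{i\ge j}\pi_i(\beta_0)X_{j-i}$. These shifts are independent of $Z_1,Z_2,\dots$, and $\sum_jE|\delta_j|<\infty$. Shifting $f$ by $\delta$ moves it by at most $|\delta|\int|f'|$ in total variation.

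Given $\epsilon>0$, we can therefore delete all shifts after a fixed index $j_0$ at a cost of at most $\epsilon$. The law of the first $j_0$ coordinates has a density with respect to $f^{\otimes j_0}$, which can be approximated in mean by a bounded Lipschitz probability density $\Psi$. For every $n$, the stationary law of the data is then within $2\epsilon$ of the law started at rest, weighted by $\Psi(Z_1,\dots,Z_{j_0})$.

Events determined by the data whose probability tends to one from rest thus have the same property under stationarity. This covers (A.2), and hence the redefinition of $\hat\beta$. It also covers (A.3) and the agreement of the labels of $\hat Z$ and $\bar Z$.

For the process started at rest, $\Psi(Z_1,\dots,Z_{j_0})-\Psi(\bar Z_1,\dots,\bar Z_{j_0})\to0$ in mean. Let $H_1$ be a $[0,1]$-valued function of $z_{j_n+1},\dots,z_n$, and put $H=\Psi H_1/\sup\Psi$. Each $T_\omega$ fixes the first $\lambda>j_n+h$ coordinates. So it leaves $\Psi$ unchanged and acts as a rearrangement on the retained coordinates.

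For Theorem 2, apply (A.17) to $H$. For Theorem 1(i), let $H_1$ be a function of the lag table of the retained coordinates. Then $H$ is invariant, by the argument for (A.6), and (A.18) applies. In both cases $\Psi$ and $H_1$ are independent under $P$ once $j_n\ge j_0$, so that $E[\Psi H_1]=EH_1$. Letting $\epsilon\downarrow0$ completes the proof. ∎
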